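\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{Lower Bounds for Accuracy-Independent Feedback\\ in Differential Games with Exit Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known suboptimal stationary feedbacks in differential games with exit time depend on the accuracy $\varepsilon$ with which the target must be reached. We prove that this dependence cannot be removed, even if any finite loss of payoff is accepted. We construct a smooth time-optimal game in $\mathbb R^3$ with separated controls whose value is at most $16$ on an open set. From each point of this set, every strategy that sees all sampled states but has no clock has an infinite guarantee for some $\varepsilon>0$. As usual, the guarantee is taken over all sufficiently fine partitions. If only uniform partitions are allowed, the conclusion persists at one initial point for strategies with finite memory. If the running cost takes values in $[b,\kappa]$, strategies depending on time and state can lose any factor below $\kappa/b$. The last two results are sharp for games whose value is given by a minimax solution: countable memory suffices on uniform partitions, and with a clock the loss factor is at most $\kappa/b$.
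\end{abstract}

\section{Introduction}

We study how much the minimizing player has to know in a differential game with exit time. Such a game consists of
\begin{itemize}
\item a system $\dot x=f(x,p,q)$ with controls $p$ and $q$;
\item a target and a lifeline, on which the motion is stopped;
\item a positive running cost $g(x)$ and a terminal cost $\sigma(x)$.
\end{itemize}
Kolpakova~\cite{K24} treats this game when the associated Dirichlet problem has a minimax solution. Given an accuracy $\varepsilon$ and a number $I$ exceeding the value, she builds a stationary feedback $U(x)$ for reaching the $\varepsilon$-neighbourhood of the target with payoff at most $I$. The feedback changes with $\varepsilon$. We ask whether one strategy can serve for all $\varepsilon$, so that its limit motions hit the target itself. The initial point is fixed, and the strategy may depend on it.

The answer depends on the information available to the strategy.
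\begin{itemize}
\item Without a clock, no finite $I$ can be guaranteed in general, even if all sampled states are remembered (Theorem~\ref{t1}).
\item If the corrections are equally spaced with an unknown step, finite memory can still be insufficient for every finite $I$ (Theorem~\ref{t2}).
\item If $b\le g\le\kappa$, feedbacks $U(t,x)$ can lose a factor arbitrarily close to $\kappa/b$ (Theorem~\ref{t3}).
\item In the setting of~\cite{K24}, the last two bounds are sharp. Moreover, nothing is lost if the player observes the accumulated cost (Theorem~\ref{t4}).
\end{itemize}

Three lines of earlier work are close to this question.

The first deals with positional strategies $U(t,x)$. Krasovskii and Subbotin~\cite{KS} showed that, in a time-optimal game with a fixed initial position, the extremal shift to a stable bridge is optimal for all accuracies at once. Subbotina~\cite{Sna} showed that a positional strategy optimal for all initial positions simultaneously need not exist. This is the closest negative result known to us. Her obstruction disappears when the initial position is known. Ours occurs at a known initial point, survives perfect recall of the states, and causes an infinite loss.

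The second line fixes a tolerance in advance. It includes Krasovskii's strategies with an accuracy parameter~\cite{Kr}, the pursuit strategies of Clarke, Ledyaev and Subbotin~\cite{CLS}, and the constructions from generalized solutions of Dirichlet problems in~\cite{Sub,MK,K24}. The recent paper~\cite{K25} makes the strategies in games with exit time uniform over compact sets of initial points. Our results show that uniformity in the tolerance is impossible for stationary feedbacks.

The third line is stabilization. Clarke, Ledyaev, Sontag and Subbotin~\cite{CLSS} proved that an asymptotically controllable system has one stationary feedback which achieves every accuracy under sufficiently fast sampling. Theorem~\ref{t1} excludes a general analogue for capture in finite time.

Our examples contain a stop signal. The second player can display it for a bounded total time, and ignoring it causes a small but irreparable miss. Between two corrections he also has a hidden freedom of the order of the cube of the step. This lets him prolong a sufficiently weak signal indefinitely. A strategy designed for a given $\varepsilon$ ignores weak signals. A strategy intended for all $\varepsilon$ has to obey them.

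Sections~\ref{s2} and~\ref{s3} describe the game and the classes of strategies. The examples are introduced in Sect.~\ref{s4}. Section~\ref{s5} contains the lower bounds, which are the main results. The matching strategies are built in Sect.~\ref{s6}.

\section{Problem setting}\label{s2}

We use the model of~\cite{K24}. The state obeys
\[
\dot x(t)=f(x(t),p(t),q(t)),\qquad x(0)=x_0\in G,
\]
where the controls take values in compact sets $P$ and $Q$. The target $M_1$ and the lifeline $M_2$ are closed subsets of $\mathbb R^d$ at a positive distance from each other, and $G=\mathbb R^d\setminus(M_1\cup M_2)$. The lifeline may be empty. The standing assumptions are:
\begin{description}
\item[A1] $f$ is continuous and $\|f(x,p,q)\|\le R_f(1+\|x\|)$;
\item[A2] $\|f(x,p,q)-f(x',p,q)\|+|g(x)-g(x')|\le\lambda\|x-x'\|$;
\item[A3] $\min_p\max_q\langle s,f(x,p,q)\rangle=\max_q\min_p\langle s,f(x,p,q)\rangle$ for all $s,x$;
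\item[A4] $g\ge b>0$;
\item[A5] $\sigma$ is nonnegative, bounded and Lipschitz on $\partial M_1$, and $\sigma=+\infty$ on $\partial M_2$.
\end{description}

Let $M_i^\varepsilon$ be the closed $\varepsilon$-neighbourhood of $\partial M_i$, and let $\tau_\varepsilon$ be the first time at which a motion meets $M_1^\varepsilon\cup M_2^\varepsilon$. Fix a nonnegative Lipschitz extension of $\sigma|_{\partial M_1}$ to $\mathbb R^d$. Redefining it as $+\infty$ on $M_2^\varepsilon$ gives a function $\hat\sigma$. The first player minimizes
\[
J^\varepsilon(x(\cdot))=\int_0^{\tau_\varepsilon}g(x(t))\,dt+\hat\sigma(x(\tau_\varepsilon)),
\]
which is $+\infty$ when $\tau_\varepsilon=+\infty$.

\section{Feedback strategies and guarantees}\label{s3}

A partition $\Delta$ is a sequence $0=t_0<t_1<\dots$ with $\inf_i(t_{i+1}-t_i)>0$. We write $\diam\Delta=\sup_i(t_{i+1}-t_i)$. The uniform partition $\{i\delta\}_{i\ge0}$ is denoted by $\Delta_\delta$.

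On each step $[t_i,t_{i+1})$ the first player holds his control constant, while the second player uses an arbitrary measurable control. The constant is
\begin{itemize}
\item $U(x(t_i))$ for a \emph{stationary} strategy;
\item $U(x(t_0),\dots,x(t_i))$ for a strategy with \emph{perfect recall};
\item $U(s_i,x(t_i))$ for a strategy with \emph{memory set} $S$, where $s_0\in S$ is fixed and $s_{i+1}=F(s_i,x(t_i))\in S$;
\item $U(t_i,x(t_i))$ for a strategy with a \emph{clock};
\item $U\bigl(\int_0^{t_i}g(x(t))\,dt,\,x(t_i)\bigr)$ for a strategy with a \emph{cost meter}.
\end{itemize}
The maps $U$ and $F$ are arbitrary and need not be measurable. A strategy with perfect recall knows its own past controls and the number of steps made. Every strategy with a memory set is a special case of it.

Let $J_1^\varepsilon(x_0,U,\Delta)$ be the supremum of $J^\varepsilon$ over the resulting motions. Following~\cite{K24}, put
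\[
J_1^\varepsilon(x_0,U)=\limsup_{\diam\Delta\to0}J_1^\varepsilon(x_0,U,\Delta),\qquad
J_1^0(x_0)=\limsup_{\varepsilon\to0}\ \inf_{U\text{ stationary}}J_1^\varepsilon(x_0,U).
\]
Whenever the value exists, it equals $J_1^0(x_0)$ by definition. We compare this number with the guarantee of a single strategy,
\[
J_1^0(x_0,U)=\limsup_{\varepsilon\to0}J_1^\varepsilon(x_0,U).
\]
If $\sigma\equiv0$ and $M_2=\varnothing$, then $J^\varepsilon$ is nonincreasing in $\varepsilon$. In that case the upper limits in $\varepsilon$ are suprema.

\section{A game with a stop signal}\label{s4}

Put
\[
R=\bigcup_{n\ge1}(2^{-n},\,2^{-n}+4^{-n}),\qquad\text{so that}\quad\int_R\frac{dy}{y}\le1.
\]
Choose $\psi\in C^\infty(\mathbb R)$ with $0\le\psi(y)\le\min\{|y|,1\}$ and $\{\psi>0\}=R$. A sum of bump functions with rapidly decreasing heights will do. Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Write $\nu(a)=(\cos a,\sin a)$.

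For a parameter $N\ge2$, the state $x=(a,y,z)\in\mathbb R^3$ obeys
\begin{equation}\label{game}
\begin{aligned}
\dot a&=2p_0+q_0, && p_0\in[0,1], && q_0\in[-1,N],\\
\dot y&=y+\langle p_1,\nu(a)\rangle+q_1, && \|p_1\|\le1, && q_1\in[-1,2],\\
\dot z&=p_0\psi(y)+\langle p_2,\nu(a)\rangle+\chi(a)q_2,\quad && \|p_2\|\le1, && q_2\in[-1,1].
\end{aligned}
\end{equation}
Here $p_1,p_2\in\mathbb R^2$. The coordinate $a$ measures progress, the signal is on when $y\in R$, and $z$ is the miss. We call $p=(p_0,p_1,p_2)$ \emph{slow} if $p_0\le1/4$ and \emph{fast} otherwise. The same words apply to a step on which $p$ is used.

We take $M_2=\varnothing$ and $\sigma\equiv0$. The target is any closed set such that
\begin{equation}\label{target}
L:=\{a=N+3,\ z=0\}\ \subset\ M_1\ \subset\ \{a\ge N+2,\ z\le0\}.
\end{equation}
Examples are the line $L$ and the solid cylinder $(a-N-3)^2+(z+1)^2\le1$. In all cases
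\begin{equation}\label{near}
M_1^\varepsilon\subset\{a\ge N+2-\varepsilon,\ z\le\varepsilon\}.
\end{equation}

The dynamics is smooth, globally Lipschitz in $x$, and affine in the separated controls. Hence A1--A5 hold for every Lipschitz $g\ge b$. Zero is a subsolution of the associated Dirichlet problem, so these games satisfy the hypothesis under which the value is obtained in~\cite{K24}.

Given $v\in[1,N]$ and $w\in[0,1]$, the second player can answer any $p$ by
\[
q_0=v-2p_0,\qquad q_1=w-\langle p_1,\nu(a)\rangle,\qquad q_2=-\langle p_2,\nu(a)\rangle.
\]
We call this the \emph{regime} $(v,w)$. It yields
\begin{equation}\label{regime}
\dot a=v,\qquad \dot y=y+w,\qquad\text{and, when }a\ge0,\quad \dot z=p_0\psi(y)\in[0,1].
\end{equation}

We first show that the first player wins when $\varepsilon$ is given to him. Let
\[
O=(-6,-5)\times(-\tfrac12,0)\times(-\tfrac12,\tfrac12).
\]

\begin{proposition}\label{p1}
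Suppose that $x_0=0$, or that $N=2$ and $x_0\in O$. For every $\varepsilon>0$ there is a stationary strategy whose motions, for all sufficiently fine partitions, satisfy
\begin{equation}\label{progress}
a(t)-a(t')\ge t-t'-5\qquad(0\le t'\le t)
\end{equation}
and meet $M_1^\varepsilon$ no later than the first time at which $a=N+3$.
\end{proposition}

\begin{proof}
Let $\rho=2^{-n}$ and $R_n=R\cap(\rho,\infty)$. Use $p_0=0$ if $y\in R_n$ and $p_0=1$ otherwise, together with
\[
p_1=\nu(a),\qquad p_2=-\operatorname{sgn}(z)\,\nu(a).
\]
Let $\delta=\diam\Delta$ and $\beta=(N+2)^2\delta^2/2$. Assume that $\beta\le\rho/2$ and $4n\delta\le1$.

Since $|\dot a|\le N+2$, on each step we have $\langle\nu(a(t_i)),\nu(a(t))\rangle\ge1-\beta$. Thus $\dot y\ge y-\beta\ge y/2$ whenever $y\ge\rho$. Therefore $E=\{t:y(t)\in R_n\}$ consists of at most $n$ intervals, of total length at most $2\int_R dy/y\le2$. Outside a set of measure at most $2n\delta$, we have $p_0(t)=0$ exactly when $t\in E$. Now $\dot a\ge2p_0-1$ gives~\eqref{progress}. In particular, $a$ reaches $N+3$ by the time $T=N+14$.

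Outside $E$ we have $\psi(y(t))\le\rho$. Hence
\[
r:=\int_0^T(p_0\psi(y)+\beta)\,dt\le T(\rho+\beta)+2n\delta.
\]
Choose $n$ large and then $\delta$ small, so that $3\delta+r<\min\{\varepsilon,1/2\}$. Since $|\dot z|\le3$, the numbers $z(t)$ and $z(t_i)$ have the same sign when $|z(t)|>3\delta$. At almost all such times
\[
\frac{d}{dt}|z|\le p_0\psi(y)+\beta-(1-\chi(a)).
\]
Consequently, once $|z|\le3\delta$, the bound $|z|\le3\delta+r<\varepsilon$ holds up to time $T$. For $x_0=0$ this applies from the start. For $N=2$ and $x_0\in O$, we have $a<-1$, and so $\chi(a)=0$, on $[0,1]$. As $|z(0)|+r<1$, the quantity $|z|$ is at most $3\delta$ at some time in this interval.

In both cases the state is within $\varepsilon$ of $L$ when $a$ first equals $N+3$. A motion starting in $G$ has then already met $M_1^\varepsilon$.
\end{proof}

The next statement describes the freedom of the second player inside one step. Put $\mu(h)=10^{-5}h^3$.

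\begin{proposition}\label{p2}
Let $h\in(0,1]$ and $p\in P$. Let $x=(a,y,z)$ and $\tilde x=(\tilde a,\tilde y,\tilde z)$ satisfy
\[
a,\tilde a\ge0,\qquad |y|,\ |\tilde y|,\ |\tilde z-z|\le\mu(h).
\]
Assume one of the following conditions:
\begin{description}
\item[(A)] $h\le\tilde a-a\le2h$;
\item[(B)] $p$ is slow and $|\tilde a-a|\le h/8$.
\end{description}
Then, against the constant control $p$, the second player can steer $x$ to $\tilde x$ in time exactly $h$, keeping $\min\{a,\tilde a\}\le a(t)\le a+2h$.
\end{proposition}

\begin{proof}
In case (A), let $\dot a=(\tilde a-a)/h$. In case (B), let $\dot a=1/4$ on $[0,h/2]$, and then use the constant speed in $[-1/2,0]$ that leads to $\tilde a$. In both cases $q_0=\dot a-2p_0$ is admissible, the stated bounds on $a(t)$ hold, and $\chi(a(t))=1$.

For $j=1,2$ write $p_j=\|p_j\|\nu(\vartheta_j)$ and set
\[
m_j(t)=1-|\langle p_j,\nu(a(t))\rangle|\ge\tfrac12\sin^2(a(t)-\vartheta_j).
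\]
During $[0,h/2]$ the coordinate $a$ sweeps an interval of length $\ell=vh/2\le1$ at a constant speed $v\in[1/4,2]$. The integral of $\sin^2$ over any interval of this length is at least $(\ell-\sin\ell)/2\ge\ell^3/14$. Therefore
\begin{equation}\label{room}
\int_0^h m_j(t)\,dt\ge\frac{v^2h^3}{224}\ge4\mu(h).
\end{equation}

For constants $\alpha_j\in[-1,1]$, the controls $q_j=-\langle p_j,\nu(a(t))\rangle+\alpha_jm_j(t)$ lie in $[-1,1]$. They give
\[
\dot y(t)=y(t)+\alpha_1m_1(t),\qquad \dot z(t)=p_0\psi(y(t))+\alpha_2m_2(t).
\]
Since $|\tilde y-e^hy|\le4\mu(h)$, inequality~\eqref{room} lets us choose $\alpha_1$ with $y(h)=\tilde y$. The function $e^{-t}y(t)$ is monotone, so $|y(t)|\le3\mu(h)$. It follows that
\[
\Bigl|\tilde z-z-\int_0^hp_0\psi(y(t))\,dt\Bigr|\le4\mu(h).
\]
By~\eqref{room} again, some $\alpha_2$ gives $z(h)=\tilde z$.
\end{proof}

\section{Lower bounds for $\varepsilon$-independent strategies}\label{s5}

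Throughout this section the game is given by~\eqref{game} and~\eqref{target}.

\begin{theorem}\label{t1}
Let $N=2$ and $g\equiv1$. Suppose that $x_0=0$, or that $M_1=L$ and $x_0\in O$. Then $J_1^0(x_0)\le16$, but for every strategy $U$ with perfect recall there is $\varepsilon>0$ such that
\[
J_1^\varepsilon(x_0,U)=+\infty.
\]
\end{theorem}

\begin{proof}
The first assertion follows from Proposition~\ref{p1}. For the second, we may assume that $J_1^1(x_0,U)<\infty$. By~\eqref{near}, there are then $h\in(0,1]$ and $T<\infty$ such that
\begin{equation}\label{deadline}
\text{every motion of $U$ with $\diam\Delta\le h$ reaches $\{a\ge3\}$ by time $T$.}
\end{equation}

Take the partition $\Delta_\delta$ with $\delta\le\mu(h)$, and put $t_*=-a(0)$. If $x_0\in O$, the second player uses the regime $(1,1)$ until $y=0$, which takes less than $\ln2$. He then uses $(1,0)$ until $t_*$. If $x_0=0$, then $t_*=0$. In both cases $a(t_*)=y(t_*)=0$.

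From $t_*$ on he uses the regime $(1,\mu(h)/2)$. For $\xi\in[0,1]$,
\[
a(t_*+\xi)=\xi,\qquad y(t_*+\xi)=\tfrac12\mu(h)(e^\xi-1)\in[0,\mu(h)].
\]
Since $R$ accumulates at $0$, there are an interval $I\subset(t_*,t_*+1)$ of length $\ell>0$ and a number $\eta\in(0,1]$ with $\psi(y(t))\ge\eta$ on $I$. Neither depends on $\delta$.

We claim that at most $T/h$ slow steps are contained in $I$. On each such step $a$ changes by $\delta\le h/8$, and $z$ changes by at most $\delta\le\mu(h)$. By Proposition~\ref{p2}(B), the step can be replaced by a step of length $h$ with the same control $p$ and the same endpoints. Make all these replacements and shift the remaining steps in time.

The system is autonomous and the sequence of sampled states is unchanged. Hence the result is again a motion of $U$, for a partition whose steps have lengths $\delta$ or $h$. It satisfies $a<3$ until the last replaced step ends. The claim now follows from~\eqref{deadline}.

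Return to the original motion. Fast steps cover all of $I$ except a set of measure at most $(T/h+2)\delta$. By~\eqref{regime}, for all small $\delta$ the coordinate $z$ increases on $I$ by at least
\[
\eta\ell/8=:3\varepsilon.
\]
It does not decrease after $t_*$. There are two cases.

Case 1: $|z(t_*)|\le\varepsilon$. Then $a\le1$ up to time $t_*+1$, and $z\ge2\varepsilon$ afterwards. By~\eqref{near}, the motion never meets $M_1^\varepsilon$.

Case 2: $|z(t_*)|>\varepsilon$. Then $x_0\ne0$, so $M_1=L$. Let the second player use the regime $(1,0)$ after $t_*$ instead. Then $y=0$ and $z=z(t_*)$ forever, and the motion never meets $M_1^\varepsilon$.

Thus $J_1^\varepsilon(x_0,U,\Delta_\delta)=+\infty$ for all small $\delta$.
\end{proof}

\begin{remark}
The second player loses nothing by choosing his strategy before $\varepsilon$. In this game his guarantees are nonincreasing in $\varepsilon$, so the limit in $\varepsilon$ commutes with the supremum over his strategies. Hence, if both players must choose stationary strategies before $\varepsilon$, the lower value is at most $16$ and the upper value is $+\infty$.
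\end{remark}

The preceding proof uses steps of very different lengths. For finite memory, equal steps are enough.

\begin{theorem}\label{t2}
Let $N=2$, $g\equiv1$ and $x_0=0$. For every strategy $U$ with a finite memory set there are $\varepsilon,\delta_0>0$ such that
\[
J_1^\varepsilon(0,U,\Delta_\delta)=+\infty\qquad\text{for all }\delta<\delta_0.
\]
\end{theorem}

\begin{proof}
Let $S$ have $k$ elements. The \emph{type} of a point $x$ is the table which records, for each $s\in S$, the next memory state $F(s,x)$ and whether $U(s,x)$ is slow. There are finitely many types.

For $a\in(0,1)$, let $\mathcal T(a)$ be the set of types that occur in every neighbourhood of $(a,0,0)$. Choose $a_*\in(0,1)$ for which this set has the least cardinality, and put $\mathcal T=\mathcal T(a_*)$. Take $0<r<\min\{a_*,1-a_*\}$ such that only types from $\mathcal T$ occur in the cube
\[
B=\{|a-a_*|\le r,\ |y|\le r,\ |z|\le r\}.
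\]
If $|a-a_*|<r$, then $\mathcal T(a)\subset\mathcal T$. By minimality,
\begin{equation}\label{types}
\mathcal T(a)=\mathcal T\qquad(|a-a_*|<r).
\end{equation}

Form a directed graph on $S$. For each $s\in S$ and each type in $\mathcal T$, draw an edge from $s$ to the next state prescribed by that type, and mark it slow or fast accordingly. Call $s$ \emph{idle} if some infinite path from $s$ has only slow edges after its first $k$ edges.

If $s$ is not idle, then any $k$ consecutive edges on a path from $s$ include a fast one. Indeed, $k$ consecutive slow edges contain a slow cycle, and this cycle can be reached from $s$ in fewer than $k$ edges.

Let $(2k+3)\delta<r/2$. The second player uses the regime $(1,0)$ up to the first partition point $t_j\ge a_*$. Then $x(t_j)=(t_j,0,0)$, and the memory state $s_{j+1}$ is already determined.

Case 1: $s_{j+1}$ is idle. Fix a path from $s_{j+1}$ as in the definition. By~\eqref{types}, for each $i\ge1$ there is a point $x^i$ which has the type of the $i$th edge and lies within $\mu(\delta)/2$ of
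\[
\bigl(t_j+\tfrac32\delta\min\{i,k+1\},\ 0,\ 0\bigr).
\]
The second player can enforce $x(t_{j+i})=x^i$ for all $i$. For $i\le k+1$ he uses Proposition~\ref{p2}(A). The memory follows the chosen path, so every step beginning at $t_{j+k+1}$ or later is slow. On these steps he uses Proposition~\ref{p2}(B). The motion stays in $\{a<3\}$ forever and never meets $M_1^1$.

Case 2: $s_{j+1}$ is not idle. The second player uses the regime $(1,1/2)$ from $t_j$ on. For $0\le\xi\le r/2$,
\[
y(t_j+\xi)=\tfrac12(e^\xi-1)\le\xi,\qquad 0\le z(t_j+\xi)\le\xi,
\]
and so $x(t_j+\xi)\in B$. Choose an interval $I\subset(0,r/2)$ of length $\ell>0$ on which $\psi((e^\xi-1)/2)\ge\eta>0$. These choices do not depend on $\delta$.

The interval $t_j+I$ contains at least $\ell/\delta-2$ consecutive steps. They correspond to consecutive edges of a path from $s_{j+1}$. At least $(\ell/\delta-2)/k-1$ of them are therefore fast, and each fast one increases $z$ by at least $\eta\delta/4$. For small $\delta$ we obtain $z\ge\eta\ell/(8k)$ from time $t_j+r/2$ on. Before that time $a<1$.

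In both cases the assertion holds with $\varepsilon=\eta\ell/(16k)$.
\end{proof}

We now give the first player a clock. When $g$ is constant, this is the classical situation of~\cite{KS}, and nothing is lost. A running cost that depends on the state changes the answer.

\begin{theorem}\label{t3}
Let $0<b<\kappa$, $N\ge4$, $x_0=0$ and $g(x)=b+(\kappa-b)\chi(a-N)$. Then
\[
J_1^0(0)\le b(N+4)+9\kappa,
\]
while every strategy $U$ with a clock satisfies
\[
J_1^0(0,U)\ge\kappa(N-3).
\]
The ratio of the second bound to the first tends to $\kappa/b$ as $N\to\infty$.
\end{theorem}

\begin{proof}
Under the strategy of Proposition~\ref{p1}, the coordinate $a$ reaches $N-1$ within time $N+4$, and $g=b$ until then. It reaches $N+3$ at most $9$ time units later. This proves the first bound.

For the second, we may assume that $J_1^\varepsilon(0,U)<\infty$ for every $\varepsilon>0$. Put $x_*=(N+1,0,0)$. We claim that, for every $t_*\in[2,N]$, each neighbourhood of $(t_*,x_*)$ contains a position at which $U$ is slow.

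Suppose instead that $U$ is fast on the closed cube of half-side $r\in(0,1]$ centred at $(t_*,x_*)$. Take $\Delta_\delta$ with $N\delta\le r$. The second player uses the regime $((N+1)/t_*,0)$ before $t_*$ and the regime $(1,1/2)$ afterwards. Then $x(t_*)=x_*$, and all steps meeting $[t_*,t_*+r/2]$ start in the cube. Hence
\[
z(t_*+r/2)\ge\frac14\int_0^{r/2}\psi\bigl((e^\xi-1)/2\bigr)\,d\xi=:2\varepsilon\in(0,1/8].
\]
Before this time $a\le N+3/2$, and afterwards $z\ge2\varepsilon$. By~\eqref{near}, $J_1^\varepsilon(0,U)=+\infty$. This contradiction proves the claim.

Let $h\in(0,1/10]$ and $n=\lfloor(N-3)/h\rfloor$. For $i=0,\dots,n$, choose a position $(\theta_i,x^i)$ within $\mu(h/2)/2$ of $(3+ih,x_*)$ at which $U$ is slow. Then $h/2\le\theta_{i+1}-\theta_i\le2h$. Take a partition of diameter at most $2h$ in which
\[
\theta_0-h,\ \theta_0,\ \theta_1,\ \dots,\ \theta_n
\]
are consecutive points.

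Using a regime $(v,0)$ with a suitable $v\in[1,N]$, the second player reaches $(N+1-3h/2,0,0)$ at time $\theta_0-h$. By Proposition~\ref{p2}(A), he reaches $x^0$ at time $\theta_0$. By Proposition~\ref{p2}(B), he then reaches each $x^i$ at time $\theta_i$.

Along this motion $a\le N+3/2$ on $[0,\theta_n]$, and $a\ge N$ on $[\theta_0,\theta_n]$. For $\varepsilon<1/2$ its payoff is therefore at least
\[
\kappa(\theta_n-\theta_0)\ge\kappa(N-3-2h).
\]
Letting $h\to0$ completes the proof.
\end{proof}

\section{Construction of $\varepsilon$-independent strategies}\label{s6}

We return to an arbitrary game satisfying A1--A5. Let $\varphi:\cl G\to[0,+\infty]$ have the following properties.
\begin{description}
\item[S1] $\varphi$ is lower semicontinuous, and $\varphi=\sigma$ on $\partial G$.
\item[S2] If $x\in G$, $\varphi(x)<\infty$ and $q\in Q$, then some solution of $\dot y\in\co f(y,P,q)$, $y(0)=x$, satisfies
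\[
\varphi(y(t))+\int_0^tg(y(\xi))\,d\xi\le\varphi(x)
\]
as long as it stays in $G$.
\end{description}
These properties express the notion of a supersolution in terms of viability~\cite{Sub}. In particular, they hold for $\varphi=-\ln(1-u)$, where $u$ is the minimax solution considered in~\cite{K24}. That function is identified there with the value. Our proofs use only S1 and S2.

Fix $x_0\in G$ with $c_0:=\varphi(x_0)<\infty$, and put $T=(c_0+2)/b$. Let $K$ be a compact set containing all motions from $x_0$ on $[0,T]$. Let $m$ bound $\|f\|+g$ on the $2$-neighbourhood of $K$. Denote by $W\subset\mathbb R^{d+1}$ the closed epigraph of $\varphi$, and put
\[
D(x,c)=\dist((x,c),W).
\]
Note that $D(x,c)\ge-c$. For each $(x,c)$, select a nearest point $(\bar x,\bar c)\in W$ and a control
\[
p(x,c)\in\arg\min_{p\in P}\ \max_{q\in Q}\langle x-\bar x,f(x,p,q)\rangle.
\]

The next estimate is the extremal shift lemma of~\cite{KS}. We include its proof in the form needed here.

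\begin{proposition}\label{p3}
Let $\gamma=g$ or $\gamma\equiv b$, and put $C=2\lambda+2\lambda m+4m^2$. Suppose that $\varepsilon\le1$, $x\in K\cap G$, $\dist(x,\partial G)>\varepsilon$ and $D(x,c)\le\varepsilon/2$. Let $x(\cdot)$ be a motion from $x$ with the constant control $p(x,c)$, and let $c(t)=c-\int_0^t\gamma(x(\xi))\,d\xi$. Then
\[
D^2(x(t),c(t))\le(1+Ct)D^2(x,c)+Ct^2\qquad\bigl(0\le t\le\varepsilon/(2m)\bigr).
\]
\end{proposition}

\begin{proof}
By A3, there is $\bar q\in Q$ such that
\begin{equation}\label{saddle}
\langle x-\bar x,\ f(x,p(x,c),q)-f(x,p',\bar q)\rangle\le0\qquad(p'\in P,\ q\in Q).
\end{equation}
The point $\bar x$ lies in $G$ at a distance greater than $\varepsilon/2$ from $\partial G$. The solution $y(\cdot)$ supplied by S2 for $\bar x$ and $\bar q$ therefore stays in $G$ on the interval considered. Since $\gamma\le g$, the point $(y(t),\bar c-\int_0^t\gamma(y(\xi))\,d\xi)$ belongs to $W$.

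Let $\zeta(t)$ be $(x(t),c(t))$ minus this point, and write $D=\|\zeta(0)\|=D(x,c)$. Replacing $x(t)$ and $y(t)$ by $x$ in the expression for $\dot\zeta(t)$ changes it by at most $\lambda(D+2mt)$. Hence~\eqref{saddle} gives
\[
\langle\zeta(0),\dot\zeta(t)\rangle\le\lambda D(D+2mt).
\]
Also $\|\dot\zeta\|\le2m$. Thus
\[
\|\zeta(t)\|^2\le(1+2\lambda t)D^2+(2\lambda mD+4m^2)t^2.
\]
Since $D\le1$, the estimate follows.
\end{proof}

Parts (i) and (ii) of the next theorem are direct applications of this classical method. Part (iii) uses a variant of Krasovskii's strategies with an accuracy parameter~\cite{Kr}, and selects the parameter by measuring the first step.

\begin{theorem}\label{t4}
Assume A1--A5, S1 and S2, and let $x_0\in G$ satisfy $\varphi(x_0)<\infty$.
\begin{enumerate}
\item[(i)] Some strategy with a cost meter satisfies $J_1^0(x_0,U)\le\varphi(x_0)$.
\item[(ii)] If $g\le\kappa$, some strategy with a clock satisfies $J_1^0(x_0,U)\le(\kappa/b)\varphi(x_0)$.
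\item[(iii)] Some strategy with a countable memory set satisfies
\[
\limsup_{\varepsilon\to0}\ \limsup_{\delta\to0}J_1^\varepsilon(x_0,U,\Delta_\delta)\le\varphi(x_0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We consider $0<\varepsilon<\min\{1,\dist(x_0,\partial G)\}$. Put
\[
\omega(\varepsilon)=\sup\{\hat\sigma(x)-c:\ x\in K,\ \dist(x,\partial G)\le\varepsilon,\ c\le c_0,\ D(x,c)\le\varepsilon\}.
\]
Then $\limsup_{\varepsilon\to0}\omega(\varepsilon)\le0$. Indeed, a sequence of admissible pairs $(x^n,c^n)$ with $\varepsilon_n\to0$ is bounded. A subsequence converges to a point $(x,c)\in W$ with $x\in\partial G$. By S1, $\sigma(x)\le c<\infty$, so $x\in\partial M_1$. Along this subsequence, $x^n\notin M_2^{\varepsilon_n}$ eventually, and $\hat\sigma(x^n)-c^n\to\sigma(x)-c\le0$.

\emph{Parts (i) and (ii).} Take $\gamma=g$ and $\gamma\equiv b$, respectively. Let $c(t)=c_0-\int_0^t\gamma(x(\xi))\,d\xi$, and use the control $p(x(t_i),c(t_i))$. This is a strategy of the required class.

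We have $D(x_0,c_0)=0$. If $\delta=\diam\Delta$ is small, Proposition~\ref{p3} and induction give
\[
D^2(x(t),c(t))\le C\delta te^{Ct}\le\varepsilon^2/4\qquad(t\le\min\{\tau_\varepsilon,T\}).
\]
Since $c(T)\le-2$, it follows that $\tau_\varepsilon<T$. The definition of $\omega$ now yields
\[
\int_0^{\tau_\varepsilon}\gamma(x(t))\,dt+\hat\sigma(x(\tau_\varepsilon))\le c_0+\omega(\varepsilon).
\]
This proves (i). Multiplying by $\kappa/b$ and using $\hat\sigma\ge0$ proves (ii).

\emph{Part (iii).} Let $\Lambda=(C+1)/(2b)$. For $\rho>0$ put
\[
c_\rho(x)=\min\{c\in[-2,c_0]:D(x,c)\le\rho e^{-\Lambda c}\},\qquad U_\rho(x)=p(x,c_\rho(x)).
\]
If the set is empty, $c_\rho(x)$ is undefined and $U_\rho(x)$ is arbitrary. Suppose that
\begin{equation}\label{small}
\rho e^{2\Lambda}\le\varepsilon/2,\qquad t\le\varepsilon/(2m),\qquad 2Ct\le\rho^2e^{-2\Lambda c_0}.
\end{equation}
The first inequality implies that $c_\rho\ge-1/2$ wherever it is defined.

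Let $x\in K\cap G$ satisfy $\dist(x,\partial G)>\varepsilon$, and let $c=c_\rho(x)$ be defined. Put $r=\rho e^{-\Lambda c}$. Apply Proposition~\ref{p3} with $\gamma=g$. We have $c(t)\in[-1,c_0]$ and
\begin{equation}\label{slack}
D^2(x(t),c(t))\le r^2\bigl(1+(C+\tfrac12)t\bigr),\qquad
\rho^2e^{-2\Lambda c(t)}\ge r^2\bigl(1+(C+1)t\bigr).
\end{equation}
Therefore $c_\rho(x(t))$ is defined, and
\begin{equation}\label{descent}
c_\rho(x(t))\le c_\rho(x)-\int_0^tg(x(\xi))\,d\xi.
\end{equation}

Next we find a control that measures the step. Fix one pair $(\varepsilon_0,\rho_0)$, with $\varepsilon_0$ in the range above, that satisfies the first inequality in~\eqref{small}. The number $c_{\rho_0}(x_0)$ is defined, because $D(x_0,c_0)=0$. Put $p_*=U_{\rho_0}(x_0)$. We claim that $0\notin\co f(x_0,p_*,Q)$.

Otherwise, for each small $t$, a piecewise constant control of the second player gives $\int_0^tf(x_0,p_*,q(\xi))\,d\xi=0$. Hence $\|x(t)-x_0\|\le\lambda mt^2$. The function $D$ is $1$-Lipschitz, and the two bounds in~\eqref{slack} differ by a positive multiple of $t$. For small $t$ we get $D(x_0,c(t))\le\rho_0e^{-\Lambda c(t)}$. Since $c(t)<c_{\rho_0}(x_0)$, this contradicts minimality and proves the claim.

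Consequently there is $m_0>0$ such that, for small $\delta$, every motion from $x_0$ with the control $p_*$ satisfies
\[
m_0\delta\le\|x(\delta)-x_0\|\le m\delta.
\]

The strategy is as follows. On the first step use $p_*$. Then store the integer
\[
n=\bigl\lceil\|x(t_1)-x_0\|^{-1/4}\bigr\rceil,
\]
with $n=1$ if $x(t_1)=x_0$, and use $U_{1/n}$ from $t_1$ on. The memory set consists of two initial states and the positive integers.

On $\Delta_\delta$ the number $\rho=1/n$ is of order $\delta^{1/4}$, uniformly over the motions. Fix $\varepsilon$ and let $\delta$ be small. Then $\tau_\varepsilon>\delta$, and~\eqref{small} holds for all $t\le\delta$. Moreover, $c_\rho(x(\delta))$ is defined, because $D(x(\delta),c_0)\le m\delta\le\rho e^{-\Lambda c_0}$. Iterating~\eqref{descent}, we obtain
\[
-\tfrac12\le c_\rho(x(t))\le c_0-\int_\delta^tg(x(\xi))\,d\xi\qquad(\delta\le t\le\min\{\tau_\varepsilon,T\}).
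\]
If $b\delta<1$, this forces $\tau_\varepsilon<T$. The pair $(x(\tau_\varepsilon),c_\rho(x(\tau_\varepsilon)))$ is admissible in the definition of $\omega(\varepsilon)$. Hence
\[
J^\varepsilon(x(\cdot))\le c_0+m\delta+\omega(\varepsilon),
\]
which proves (iii).
\end{proof}

\section{Conclusion}

In general, the stationary strategies of~\cite{K24} cannot be made independent of the accuracy. This fails already in a smooth time-optimal game without a lifeline, for a fixed initial point and for every finite bound on the payoff. Over arbitrary partitions, recall of the sampled states does not help. Over uniform partitions, finite memory can fail, while one stored integer attains the bound given by the minimax solution. For games with such a solution and $b\le g\le\kappa$, the worst-case loss factor of feedbacks $U(t,x)$ is exactly $\kappa/b$.

Our examples are three-dimensional, and they are smooth but not analytic. We have not determined whether the conclusion of Theorem~\ref{t1} can hold in the plane or for analytic data, nor whether that of Theorem~\ref{t2} can hold on an open set of initial points with finite value.

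\begin{thebibliography}{9}

\bibitem{K24} E.~Kolpakova, A zero-sum differential game with exit time, arXiv:2405.00371 (2024).

\bibitem{KS} N.~N.~Krasovskii, A.~I.~Subbotin, \emph{Game-Theoretical Control Problems}, Springer, New York, 1988.

\bibitem{Sna} N.~N.~Subbotina, Universal optimal strategies in positional differential games, \emph{Differ. Uravn.} 19(11) (1983), 1890--1896.

\bibitem{Kr} N.~N.~Krasovskii, A positional differential game, \emph{Trudy Mat. Inst. Steklov.} 169 (1985), 159--179.

\bibitem{CLS} F.~H.~Clarke, Yu.~S.~Ledyaev, A.~I.~Subbotin, The synthesis of universal feedback pursuit strategies in differential games, \emph{SIAM J. Control Optim.} 35 (1997), 552--561.

\bibitem{Sub} A.~I.~Subbotin, \emph{Generalized Solutions of First-Order PDEs: The Dynamical Optimization Perspective}, Birkh\"auser, Boston, 1995.

\bibitem{MK} N.~V.~Munts, S.~S.~Kumkov, On the coincidence of the minimax solution and the value function in a time-optimal game with a lifeline, \emph{Trudy Inst. Mat. Mekh. UrO RAN} 24(2) (2018), 200--214.

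\bibitem{K25} E.~A.~Kolpakova, Construction of universal positional strategies in a differential game with a non-fixed terminal time (in Russian), \emph{Vestn. Udmurt. Univ. Mat. Mekh. Komp'yut. Nauki} 35(4) (2025), 558--577.

\bibitem{CLSS} F.~H.~Clarke, Yu.~S.~Ledyaev, E.~D.~Sontag, A.~I.~Subbotin, Asymptotic controllability implies feedback stabilization, \emph{IEEE Trans. Automat. Control} 42 (1997), 1394--1407.

\end{thebibliography}

\end{document}
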